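\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Identification for Diagonal-Skew
Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A determinantal point process (DPP) can display positive dependence when its
kernel is the sum of a diagonal and a skew-symmetric matrix. Gouri\'eroux and
Lu show that such a kernel, if it has no zero off-diagonal entry and satisfies
a rank condition, is identified up to exactly $2^n$ sign patterns by its
principal minors of order at most four. Their proof invokes a theorem of
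Boussa\"iri and Chergui, which rests on a vertex-deletion theorem and an
induction on the dimension. We prove the result from first principles under
the same assumptions. The deletion theorem and the induction are replaced by
one extremal choice of a triangle.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A determinantal point process (DPP) assigns to each subset of
$\{1,\ldots,n\}$ a probability proportional to a principal minor of a kernel
$L$. Different kernels can have the same minors, so inference on $L$ starts
with a description of the kernels that the data cannot distinguish.
\citet[Proposition~3]{gourieroux2026} give this description when $L$ is
diagonal plus skew-symmetric. It is their main identification result, and it
is the result proved here. We do not revisit their asymptotic theory of
estimation.

The difficult step is to show that equal minors of order at most four force
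sign similarity, up to transposition. For this step,
\citet{gourieroux2026} cite \citet[Theorem~7]{boussairi2015}, whose proof is
the closest earlier work. That proof develops the properties of clans and
separable matrices. It then shows, following \citet{ehrenfeucht1990}, that an
inseparable matrix of order at least five stays inseparable after the deletion
of a suitable index, and concludes by an induction modeled on
\citet{boussairi2004}. Other related results do not cover the statement.
\citet{loewy1986} assumes that the minors of all orders agree.
\citet{mantelos2023}, \citet{brunel2024}, and \citet{aravind2026} impose
additional conditions on $2\times2$ blocks (see Remark~\ref{rem:generic}).

We keep the local computations of \citet{boussairi2015}. These are the
rescaling by the first row, the division of pairs into two classes according
to whether the two kernels agree, and the identities on three and four
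vertices.\footnote{See Lemmas~10, 11, and~15 and the case $|V|=4$ of
Proposition~17 in the arXiv version of their paper. Propagating an equality
along a path of one color, as in their Lemma~16 and in our proof, goes back to
the forcing relation of \citet{gallai1967}.} Our contribution is the passage
from these local facts to the global conclusion. We attach a set of indices to
every two-colored triangle and show that the rank condition always produces
another such triangle with a strictly smaller set. This takes about a page.
It needs no theory of clans or separability, and it never passes to a
submatrix.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} states a
coloring lemma and the identification result, and
Section~\ref{sec:conclusion} concludes. The appendix proves both statements in
full.

\section{The diagonal-skew DPP model}
\label{sec:model}

Let $\mathcal L_\Lambda$ be the class of real $n\times n$ kernels
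$L=\Lambda+A$, where $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$
has nonnegative entries and $A=(a_{ij})$ satisfies $A'=-A$. We write $L_s$ for
the principal submatrix indexed by $s$, with $\det L_\varnothing=1$, and
$L_{\alpha,\beta}$ for the block with rows $\alpha$ and columns $\beta$. The
DPP with kernel $L$ has probabilities:
\[
p(s)=\frac{\det L_s}{\det(I_n+L)},\qquad s\subseteq\{1,\ldots,n\}.
\]
Since $\det L_s=p(s)/p(\varnothing)$, two kernels are observationally
equivalent exactly when their principal minors agree.

We use the minors of orders one, two, and four. For distinct indices $i,j,k,l$
and $s=\{i,j,k,l\}$, direct expansion gives:
\begin{align}
\det L_{\{i\}}&=\lambda_i,\qquad
\det L_{\{i,j\}}=\lambda_i\lambda_j+a_{ij}^2,
\label{eq:small}\\
\det L_s&=\prod_{m\in s}\lambda_m
+\sum_{\substack{g,h\in s\\ g<h}}a_{gh}^2
 \prod_{m\in s\setminus\{g,h\}}\lambda_m
+\bigl(a_{ij}a_{kl}-a_{ik}a_{jl}+a_{il}a_{jk}\bigr)^2.
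\label{eq:four}
\end{align}

\section{Identification}
\label{sec:id}

By \eqref{eq:small}, equivalent kernels can differ only in the signs of their
off-diagonal entries. We first state a lemma on such sign patterns, viewed as
colorings, and then apply it to the model.

\subsection{A coloring lemma}

Color each edge of the complete graph on a finite set $V$ red or blue. A
triangle is \emph{mixed} if it has edges of both colors. Its \emph{apex} is
then the vertex at which the two edges of the same color meet, and its
\emph{base} is the third edge.

\begin{lm}
\label{lem:color}
Let $(c_{ij})_{i,j\in V}$ be a real skew-symmetric matrix with nonzero
off-diagonal entries. Suppose that:
\begin{enumerate}[label=(\alph*)]
\item if a mixed triangle has apex $l$ and base $jk$, then $c_{lj}=c_{lk}$,
or equivalently $c_{jl}=c_{kl}$;
\item if $i,j,k,l$ are distinct, the edges $ij,jk,kl$ have one color, and the
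edges $ik,il,jl$ have the other, then $c_{ij}c_{kl}=c_{ik}c_{jl}$;
\item for every $X\subsetneq V$ with $|X|\geq2$, there is
$v\in V\setminus X$ such that $(c_{vu})_{u\in X}$ is not constant.
\end{enumerate}
Then all edges have the same color.
\end{lm}
\begin{proof}
See Appendix~\ref{app:color}.
\end{proof}

\subsection{The equivalence class of a kernel}

Let $\mathcal D$ be the set of matrices
$D=\operatorname{diag}(1,d_2,\ldots,d_n)$ with $d_j\in\{-1,1\}$. Each of them
satisfies $D^{-1}=D$.

\begin{prop}[\citealp{gourieroux2026}, Proposition~3]
\label{prop:id}
Let $n\geq4$ and $L_0=\Lambda_0+A_0\in\mathcal L_\Lambda$. Suppose that no
off-diagonal entry of $L_0$ vanishes and that:
\begin{equation}
\label{eq:rank}
\operatorname{rank}\bigl((L_0)_{\alpha,\beta}\bigr)\geq2
\end{equation}
whenever $\alpha$ and $\beta$ partition $\{1,\ldots,n\}$ and each has at least
two elements.
\begin{enumerate}[label=(\roman*)]
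\item A kernel $L\in\mathcal L_\Lambda$ shares with $L_0$ all principal minors
of order at most four if and only if $L=DL_0D$ or $L=DL_0'D$ for some
$D\in\mathcal D$. It then shares the principal minors of every order.
\item The families $\{DL_0D:D\in\mathcal D\}$ and $\{DL_0'D:D\in\mathcal D\}$
are disjoint and have $2^{n-1}$ members each, for a total of $2^n$.
\item Each family has exactly one member with $L_{1j}>0$ for all $j\geq2$.
These two members have opposite entries $L_{ij}$ for all distinct $i,j\geq2$,
and exactly one of them has $L_{23}>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Match the first rows of $L$ and $L_0$ by a sign similarity, and color each
pair in $\{2,\ldots,n\}$ according to whether the two kernels agree on it.
After a rescaling, eq.~\eqref{eq:four} yields (a) and (b), and
condition~\eqref{eq:rank} yields (c). Lemma~\ref{lem:color} leaves two
colorings, one for each family. Appendix~\ref{app:id} carries out these steps
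and proves (ii) and (iii).
\end{proof}

Conditioning on sets of cardinality at most $\bar n$ does not change the
ratios $p(s)/p(\varnothing)$ for $|s|\leq\bar n$. Hence any cutoff
$\bar n\geq4$ identifies the same $2^n$ kernels.

\begin{remark}[Singular $2\times2$ blocks]
\label{rem:generic}
Condition~\eqref{eq:rank} allows a $2\times2$ block with disjoint row and
column indices to be singular. For example, take $n=5$, $a_{1j}=1$ for
$j\geq2$, and:
\[
(a_{23},a_{24},a_{25},a_{34},a_{35},a_{45})=(1,1,2,3,4,5).
\]
In \eqref{eq:rank}, we may assume $1\in\alpha$ by skew-symmetry. A block of
rank one would then have constant rows. The only off-diagonal entry repeated
within a row $i\geq2$ in columns $2,\ldots,5$ is $a_{23}=a_{24}$, and
$a_{53}\neq a_{54}$. Thus \eqref{eq:rank} holds, although
$A_{\{1,2\},\{3,4\}}$ is singular. This kernel satisfies neither condition~(3)
of \citet{mantelos2023}, nor Condition~1 of \citet{brunel2024}, nor the
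rank-one extension property of \citet{aravind2026}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Identification in the diagonal-skew model follows from the formula for a
$4\times4$ determinant and one extremal choice. The proof of
Proposition~\ref{prop:id}(i) uses neither the order of the real numbers nor
the nonnegativity of the diagonal, and it is valid over any field of
characteristic other than two. With $\Lambda_0=0$, it therefore also proves
Theorem~7 of \citet{boussairi2015} in its original generality.

\section*{Declaration of generative AI use}
This note, including its proofs, was written by an AI system.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:color}}
\label{app:color}

Suppose that both colors occur. Since the graph is complete, two edges of
different colors share a vertex, so there is a mixed triangle. To a mixed
triangle with apex $z$ and base $xy$, attach the value
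$t=c_{zx}=c_{zy}\neq0$ given by (a) and the set:
\[
N(z,t)=\{w\in V:c_{zw}=t\}.
\]
Choose the triangle so that $|N(z,t)|$ is minimal. The assumptions are
symmetric in the two colors, so we may take $xy$ red and $zx,zy$ blue.

\paragraph{A second mixed triangle.}
Among the vertices joined to $z$ by a blue edge, let $X$ be the connected
component of $x$ in the graph of red edges. Then $x,y\in X$ and $z\notin X$.
Every red edge in $X$ is the base of a mixed triangle with apex $z$, so (a)
gives $c_{zu}=t$ for all $u\in X$.

By (c), some row $v\notin X$ is not constant on $X$. In particular, $v\neq z$.
Since $X$ is connected by red edges, it contains a red edge $pq$ with
$c_{vp}\neq c_{vq}$. By (a), the edges $vp$ and $vq$ are not both blue; say
$vp$ is red. Then $zv$ is red, since otherwise $v\in X$. Finally, $vq$ is
blue, since otherwise $v$ is the apex of both $zvp$ and $zvq$, which gives
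$c_{vp}=c_{vz}=c_{vq}$. Thus:
\[
zv,\ vp,\ pq\ \text{ are red},\qquad zp,\ zq,\ vq\ \text{ are blue}.
\]
Applying (a) to the triangles $zvq$, $zvp$, and $vpq$ gives $c_{vq}=c_{zq}=t$
and $c_{zv}=c_{pv}=c_{pq}$. By (b), $c_{zv}c_{pq}=c_{zp}c_{vq}$, that is,
$c_{pv}^2=t^2$. As $c_{vp}\neq c_{vq}=t$, we must have $c_{pv}=t$. Therefore:
\begin{equation}
\label{eq:six}
c_{zp}=c_{zv}=c_{zq}=c_{pv}=c_{pq}=c_{vq}=t.
\end{equation}
The triangle $vpq$ is mixed with apex $p$, and its set is $N(p,t)$.

\paragraph{Its set is smaller.}
Let $c_{pw}=t$. We show that $c_{zw}=t$. We have $w\neq p,z$ because
$c_{pp}=0$ and $c_{pz}=-t$, and \eqref{eq:six} covers $w=v$ and $w=q$. For any
other $w$, since $zp$ is blue, there are three cases.
\begin{enumerate}
\item \emph{The triangle $zpw$ is mixed.} Its apex is not $p$, because
$c_{pw}\neq c_{pz}$. By (a), $c_{zw}$ then equals $c_{zp}$ or $c_{pw}$, and
both are $t$.
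\item \emph{The edges $zw,pw$ are blue and $qw$ is red.} Then $z$ is the apex
of $zqw$, so $c_{zw}=c_{zq}=t$.
\item \emph{The edges $zw,pw,qw$ are blue.} Then $w$ is the apex of $pqw$, so
$c_{qw}=c_{pw}=t\neq c_{qv}$. Hence $vw$ is blue, since otherwise $q$ would be
the apex of $qvw$. Now $w$ is the apex of both $zvw$ and $vpw$, so
$c_{zw}=c_{vw}=c_{pw}=t$.
\end{enumerate}
Thus $N(p,t)\subseteq N(z,t)$. The inclusion is strict because $p$ belongs
only to the second set. This contradicts minimality. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:id}}
\label{app:id}

Write $A_0=(a_{ij})$ and $V=\{2,\ldots,n\}$.

\paragraph{Part (i).}
The maps $L\mapsto DLD$ and $L\mapsto L'$ send $\mathcal L_\Lambda$ to itself
and leave every principal minor unchanged. This proves sufficiency and the
last assertion.

Conversely, let $L\in\mathcal L_\Lambda$ share the principal minors of $L_0$
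of order at most four. By \eqref{eq:small}, $L$ has diagonal $\Lambda_0$ and
off-diagonal entries $L_{ij}=\epsilon_{ij}a_{ij}$, where
$\epsilon_{ij}=\epsilon_{ji}\in\{-1,1\}$. Since $\mathcal D$ is a group, we
may replace $L$ by $DLD$ with $d_j=\epsilon_{1j}$, and so assume
$\epsilon_{1j}=1$ for all $j\in V$.

For distinct $i,j,k,l\in\{1,\ldots,n\}$, we claim that:
\begin{equation}
\label{eq:rule}
\epsilon_{ij}\epsilon_{kl}=\epsilon_{ik}\epsilon_{jl}
=-\epsilon_{il}\epsilon_{jk}
\quad\Longrightarrow\quad
a_{ij}a_{kl}=a_{ik}a_{jl}.
\end{equation}
Indeed, put $\xi=a_{ij}a_{kl}-a_{ik}a_{jl}$ and $\eta=a_{il}a_{jk}\neq0$. The
first two terms of \eqref{eq:four} are the same for $L$ and $L_0$, so the last
terms agree. Under the premise of \eqref{eq:rule}, this reads
$(\xi-\eta)^2=(\xi+\eta)^2$, which gives $\xi=0$.

Color an edge $ij$ of $V$ red if $\epsilon_{ij}=1$ and blue otherwise, and
define the skew-symmetric matrix:
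\[
c_{ij}=\frac{a_{ij}}{a_{1i}a_{1j}},\qquad i,j\in V.
\]
Its off-diagonal entries are nonzero. We check the three conditions of
Lemma~\ref{lem:color}.
\begin{enumerate}[label=(\alph*)]
\item If a mixed triangle has apex $l$ and base $jk$, the premise of
\eqref{eq:rule} holds with $i=1$. Dividing its conclusion by
$a_{1j}a_{1k}a_{1l}$ gives $c_{kl}=c_{jl}$.
\item For the coloring in (b), we have
$\epsilon_{ij}\epsilon_{kl}=\epsilon_{ik}\epsilon_{jl}=1$ and
$\epsilon_{il}\epsilon_{jk}=-1$. Dividing the conclusion of \eqref{eq:rule} by
$a_{1i}a_{1j}a_{1k}a_{1l}$ gives $c_{ij}c_{kl}=c_{ik}c_{jl}$.
\item Let $X\subsetneq V$ with $|X|\geq2$, and put
$\alpha=\{1\}\cup(V\setminus X)$, so that $|\alpha|\geq2$. Suppose that
$(c_{vu})_{u\in X}$ is constant for every $v\in V\setminus X$. Since
$a_{vu}=(a_{1v}c_{vu})\,a_{1u}$, every row of $(L_0)_{\alpha,X}$ is then a
multiple of row~$1$, contrary to \eqref{eq:rank}.
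\end{enumerate}
By the lemma, all edges have the same color. If they are red, then $L=L_0$. If
they are blue, then $L=JL_0'J$ with
$J=\operatorname{diag}(1,-1,\ldots,-1)\in\mathcal D$.

\paragraph{Parts (ii) and (iii).}
The two families consist of the kernels $L=\Lambda_0+\sigma DA_0D$, with
$\sigma=1$ and $\sigma=-1$, respectively. Setting $e_j=\sigma d_j$
reparameterizes them by the $n$ free signs $(\sigma,e_2,\ldots,e_n)$, with:
\[
L_{1j}=e_ja_{1j},\qquad L_{ij}=\sigma e_ie_ja_{ij},
\qquad i,j\in V,\ i\neq j.
\]
The first row of $L$ determines every $e_j$, and $L_{23}$ then determines
$\sigma$. The $2^n$ kernels are therefore distinct, which proves (ii). The
inequalities $L_{1j}>0$ hold exactly when $e_j=\operatorname{sign}(a_{1j})$
for all $j\in V$. This leaves only $\sigma$, and changing $\sigma$ negates
$L_{ij}$ for all distinct $i,j\in V$. Since $a_{23}\neq0$, exactly one choice
gives $L_{23}>0$, which proves (iii). \hfill$\square$

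\end{document}
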